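# Why are accuracy trends linear on the probit scale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When classifiers are evaluated before and after a distribution shift, their accuracies often fall on a line once both axes are transformed by the inverse normal CDF. Existing derivations of this law either postulate normally distributed difficulty or treat linear models. We show that it is forced by an assumption about rankings: models agree on which of two subpopulations is harder. The classifiers are arbitrary, and the data may be any function of a Gaussian vector. Suppose that rankings are rarely reversed and that two models of different accuracy have no accuracy floor or ceiling. Then every Gaussian shift of bounded size places all models near a probit line, up to an explicit term that is small for models stable under small noise. The guarantee is uniform in the dimension and in the number of models, and it extends to discrete latent factors. Conversely, parallel probit lines on subpopulations imply the ranking assumption.

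## 1 Introduction

Accuracy after a distribution shift can often be predicted from accuracy before it. Recht et al. [16] evaluated ImageNet models on a new test set and found that the old accuracies $\mu$ and the new accuracies $\tilde\mu$ satisfy

$$\Phi^{-1}(\tilde\mu)\approx\alpha\,\Phi^{-1}(\mu)+\beta, \tag{1}$$

where $\Phi$ is the standard normal CDF. We call such a relation a *probit line*. Miller et al. [12] found probit lines for many other shifts, often with $R^2\ge 0.99$, for models ranging from nearest neighbors to deep networks.

Mania and Sra [11] explained linear trends without reference to how the models are built. They assume that the models are nearly *ordered*, meaning that a better model is rarely wrong where a worse one is right. The main term of their bound on the residuals is the size of the shift times the range of the accuracies. This does not single out a shape, since ordered models can trace any increasing curve. They ask whether the probit fit has a cause, and suggest that it may be accidental.

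Results that produce a particular curve assume more. Recht et al. [16] obtain (1) by postulating a normally distributed difficulty. Miller et al. [12] prove it for linear classifiers on a Gaussian mixture. Tripuraneni et al. [19] and LeJeune et al. [10] derive exact risk relations for random feature regression and regularized linear models. Goel et al. [6] derive shared errors among general models from the absence of gains from ensembling, which does not determine the shape of a trend. Two questions remain:

**Q1.** *Is there a property of arbitrary classifiers, expressed through comparisons, that forces the probit scale?*

**Q2.** *Is that property also necessary?*

Ordered models agree on which of two examples is harder. We ask that models also agree on which of two *subpopulations* is harder. This places no explicit restriction on how their accuracies are related numerically. We prove that, apart from two degeneracies, it nevertheless forces (1).

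The reason is that accuracy on a subpopulation solves a heat equation. If two solutions have the same level sets and are not affinely related, those level sets are equidistant. When the solutions have no maximum or minimum, the level sets are parallel hyperplanes. We carry out this argument in a high-dimensional limit, where the coordinate normal to the hyperplanes is a Gaussian difficulty of the kind postulated in [16].

## 2 Main results

Let $z\sim\mathbb P=N(0,I_d)$, and let a data point be $(x,y)=G(z)$ for a measurable map $G$. Every data distribution on a standard Borel space has this form. The choice of $G$ determines which shifts we consider.

Given models $f_1,\dots,f_h$, possibly randomized, let $a_i(z)\in[0,1]$ be the probability that $f_i$ classifies $G(z)$ correctly. For a deterministic model, $a_i$ is the indicator of a set $A_i$.

A *Gaussian shift* replaces $\mathbb P$ by $\mathbb Q=N(m,\Sigma)$, and it is a *mean shift* if $\Sigma=I$. Its size is $\chi^2(\mathbb Q)=\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P-1)^2$, which equals $e^{\|m\|^2}-1$ for a mean shift. The accuracies are

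$$\mu_i=\mathbb E_{\mathbb P}\,a_i\qquad\text{and}\qquad\tilde\mu_i=\mathbb E_{\mathbb Q}\,a_i .$$

**Problem 1.** *Find a condition, independent of $d$, $h$ and the form of the models, under which every Gaussian shift of bounded size produces a probit line.*

The *subpopulation* with center $z$ and resolution $\rho\in[0,1]$ is the latent distribution $N(\rho z,(1-\rho^2)I)$. It consists of random variations of the example $G(z)$, and averaging over $z\sim\mathbb P$ recovers $\mathbb P$. Let $\mu_i(\rho,z)$ be the accuracy of $f_i$ on it. For independent $z,z'\sim\mathbb P$, put $\Delta_i=\mu_i(\rho,z)-\mu_i(\rho,z')$ and

$$\kappa_{ij}=\int_0^1\mathbb E\,\max\{-\Delta_i\Delta_j,\,0\}\;d\rho . \tag{2}$$

A pair of subpopulations contributes to $\kappa_{ij}$ only when $f_i$ and $f_j$ rank them in opposite orders.

**Assumption 1 (rank agreement).** *For every $i$ we have $\kappa_{1i}\le\eta$.*

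### 2.1 Responsiveness and instability

Rank agreement can hold without a probit line if accuracy has a ceiling or a floor, or if models are noisy. The next definition addresses both cases. Fix $B\ge2$.

**Definition 1.** *A model is **$B$-responsive** if, for every $R>0$, some mean shift with $\|m\|\le R$ gives it accuracy at least $1-B/R$, and another gives it accuracy at most $B/R$. The **instability** of $f_i$ is*

$$\nu_i=\mathbb E\big[\mu_i(\rho,z)\,(1-\mu_i(\rho,z))\big],\qquad\rho=1-1/B .$$

Thus $\nu_i$ is the probability that $f_i$ is right on one slight variation of an example and wrong on another.

**Theorem 1.** *For every $B\ge2$ and $\varepsilon>0$ there is an $\eta>0$, depending on nothing else, with the following property. Suppose that Assumption 1 holds, that $f_1$ and $f_2$ are $B$-responsive, and that $|\mu_1-\mu_2|\ge1/B$.*

*(a) For every Gaussian shift with $\chi^2(\mathbb Q)\le B$ there are $\alpha>0$ and $\beta\in\mathbb R$, with $\alpha=1$ for a mean shift, such that*

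$$\big|\tilde\mu_i-\Phi\big(\alpha\Phi^{-1}(\mu_i)+\beta\big)\big|\le\varepsilon+\sqrt{\nu_i\,\chi^2(\mathbb Q)}\qquad\text{for all } i.$$

*(b) If $\mu_i\le\mu_j$, then $\mathbb E[a_i(1-a_j)]\le\varepsilon+\nu_i+\nu_j$.*

*(c) For every $\rho\le1-1/B$ there are $\alpha>0$ and a function $\beta(z)$ such that*

$$\mathbb E\,\big|\mu_i(\rho,z)-\Phi\big(\alpha\Phi^{-1}(\mu_i)+\beta(z)\big)\big|\le\varepsilon+2\nu_i\qquad\text{for all } i.$$

Part (a) solves Problem 1. Unlike the bound in [11], it has no term proportional to the range of the accuracies. Part (b) bounds the dominance probability of [11] by how often each model disagrees with itself. Part (c) says that subpopulations of a given resolution produce parallel probit lines, although their distance from $\mathbb P$ grows with $d$.

**Corollary 1.** *Suppose in addition that the models are deterministic and that each $A_i$ has Gaussian surface area at most $B$. Then $\eta$ can be chosen so that the right sides of (a), (b) and (c) are all $\varepsilon$.*

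*Proof.* Ledoux [9] showed that standard Gaussian vectors with correlation $r\ge 0$ satisfy $\Pr(z\in A,\,z'\notin A)\le \operatorname{surf}(A)\arccos(r)/\sqrt{2\pi}$. Define the instabilities using a constant $B'\ge B$. Taking $r=(1-1/B')^2$ gives $\nu_i\le B/\sqrt{B'}$. Now apply Theorem 1 with $\varepsilon/2$ and a large $B'$. ∎

The normal CDF also appears when the latent variables are not Gaussian. Let $z$ have independent coordinates, each taking finitely many values with probabilities at least $1/B$. Define a subpopulation by keeping each coordinate of its center with probability $\rho$ and resampling it otherwise. Replace mean shifts, including those in Definition 1, by product distributions $\mathbb Q$, with $\|m\|^2:=\sum_j\chi^2(\mathbb Q_j\,\|\,\mathbb P_j)$.

**Theorem 2.** *In this setting there is an $\eta=\eta(B,\varepsilon)>0$ with the following property. Suppose that the hypotheses of Theorem 1 hold and that $\mathbb E\operatorname{Var}_{z_j}(a_i)\le\eta$ for all $i,j$. Then for every product shift with $\|m\|\le B$ there is a $\beta$ such that*

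$$\big|\tilde\mu_i-\Phi\big(\Phi^{-1}(\mu_i)+\beta\big)\big|\le\varepsilon+\sqrt{\nu_i\,(e^{\|m\|^2}-1)}\qquad\text{for all } i.$$

We prove Theorem 1 in Sections 4 and 5 and Theorem 2 in Appendix B. Both proofs use compactness and give no explicit value of $\eta$.

### 2.2 Examples

The first three examples show that rank agreement, responsiveness and the instability term are each needed.

**Example 1.** Let $A_1=\{z_1\le-1\}$, $A_2=\{z_1\le0\}$ and $A_3=\{\min(z_1,z_2)\le0\}$. These models are ordered and responsive, and they have bounded surface area. The shift $m=(0,1)$ leaves the first two accuracies unchanged, which forces $\alpha=1$ and $\beta=0$. It lowers the third from $0.75$ to $1-\Phi(1)/2\approx0.58$. So being ordered cannot replace Assumption 1.

**Example 2.** Let $A_r=\{|z_1|\le r\}$ for $r>0$. Every subpopulation accuracy decreases with $|z_1|$, so rankings agree exactly. No mean shift increases accuracy, so the models are not responsive. Under a unit shift of $z_1$ we have $\tilde\mu_r/\mu_r\to e^{-1/2}$ as $r\to0$. On a probit line this limit would be $0$, $1$ or $\infty$.

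**Example 3.** Take $f_1,f_2$ from Example 1, and let $f_3$ choose between them by a coin flip. Rankings agree exactly. Under a unit shift of $z_1$, the model $f_3$ lies on a chord of the strictly convex curve $\mu\mapsto\Phi(\Phi^{-1}(\mu)-1)$ through $f_1$ and $f_2$. Its instability stays bounded away from zero as $B$ grows.

**Example 4.** The hypotheses do not force the sets $A_i$ to be halfspaces. Let $A_i=\{T\le t_i\}$, where

$$T=\frac1{\sqrt2}\Big(z_0+\frac1{\sqrt N}\sum_{j=1}^Nz_{2j-1}z_{2j}\Big).$$

Shifting $z_0$ shows that these models are responsive. On a typical subpopulation, $T$ is asymptotically normal with a variance that does not depend on the center. Hence $\kappa_{ij}\to0$ as $N\to\infty$. A dimension-free proof must allow for such nonlinear difficulty scores.

## 3 Rank agreement

For deterministic models, the integrand of (2) at $\rho=1$ equals $2\,\mathbb P(A_i\setminus A_j)\,\mathbb P(A_j\setminus A_i)$. It vanishes exactly when one model dominates the other. Assumption 1 therefore extends the assumption of Mania and Sra from single examples to every resolution.

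Each subpopulation also has its own trend, formed by the points $(\mu_i,\mu_i(\rho,z))$. A reversed ranking is a crossing of two such trends. Non-crossing conditions are familiar in psychometrics [13], where the response curves can otherwise have any monotone shape. Here the shape is determined because coarse subpopulations are mixtures of finer ones.

Rank agreement is necessary for conclusion (c), which answers Q2 for trends on subpopulations.

**Proposition 1.** *Suppose that for every $\rho\le1-1/B$ there are $\alpha$ and $\beta(z)$ that make the left side of (c) at most $\varepsilon$ for all $i$. Then $\kappa_{ij}\le4\varepsilon+1/B$ for all $i,j$.*

*Proof.* The approximating accuracies are all nondecreasing in $\beta(z)$, so they have no reversals. The quantity $\max\{-\Delta_i\Delta_j,0\}$ is at most $1$, and it is $1$-Lipschitz in each of the four accuracies it involves. ∎

## 4 The high-dimensional limit

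Let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$, and let $N_\rho=\sum_k\rho^k\Pi_k$. Then $\mu_i(\rho,\cdot)=N_\rho a_i$.

A *graded Gaussian space* is a family $x=(x_j)$ of independent standard normal variables with integer grades $k_j\ge1$. The Hermite polynomial $\prod_j\mathrm{He}_{l_j}(x_j)$ has grade $\sum_jk_jl_j$. With $K=\operatorname{diag}(k_j)$ and $Y$ an independent copy of $x$, the operator

$$P_sF(x)=\mathbb E_Y\,F\big(e^{-sK}x+\sqrt{I-e^{-2sK}}\;Y\big) \tag{3}$$

multiplies the part of $F$ of grade $k$ by $e^{-sk}$. In the limit, the quadratic sum of Example 4 becomes a single variable of grade two.

Fix a nonprincipal ultrafilter on $\mathbb N$. All limits in $n$ are taken along it, and "for most $n$" means on a set that belongs to it. We call a sequence of functions *bounded* if it is bounded in $L^2$. We use the following theorem, which has precursors in [4, 7].

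**Theorem (Jones [8, Theorem 3.5]).** *There is a graded Gaussian space with the following property. For each $k$, every bounded sequence $p^n=\Pi_kp^n$ has a limit in the closed span of the Hermite polynomials of grade $k$. The limit map is linear, is onto this span, and preserves inner products. Any finitely many such sequences, of any degrees, converge jointly in law to their limits.*

In [8] the $n$-th function has $n$ variables. We can arrange this by repeating terms and adding unused variables. Jones also introduced the strategy of proving an exact statement in the graded space and deducing a dimension-free approximate one.

Define the *limit* $F$ of any bounded sequence $F^n$ as the sum over $k$ of the limits of $\Pi_kF^n$. It lies in $L^2$, depends on countably many coordinates, and has mean $\lim\mathbb EF^n$.

**Lemma 1.** *Let $F^n$ and $p^n$ be bounded sequences with limits $F$ and $p$, where the $p^n$ are polynomials of bounded degree.*

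*(i) If $\rho_n\to e^{-s}$ with $0<s\le\infty$, then $N_{\rho_n}F^n$ converges to $P_sF$ in law and in second moment. The convergence in law is joint with $p^n$ and with finitely many other such sequences.*

*(ii) If $\phi$ is bounded and Lipschitz, then $\mathbb E[F^n\phi(p^n)]\to\mathbb E[F\phi(p)]$.*

*Proof.* Discarding the degrees above $k$ changes $N_\rho F^n$ by at most $\rho^k\|F^n\|_2$ in $L^2$, and likewise in the limit. So (i) follows from Jones's theorem.

By (i), claim (ii) holds with $N_\rho F^n$ and $P_sF$ in place of $F^n$ and $F$, where $\rho=e^{-s}$. If $z$ and $z'$ have correlation $\rho$, then

$$\|\phi(p^n)-N_\rho\phi(p^n)\|_2^2\le\operatorname{Lip}(\phi)^2\;\mathbb E\big(p^n(z)-p^n(z')\big)^2=O(1-\rho)$$

uniformly in $n$. Since $N_\rho$ is self-adjoint, letting $\rho\to1$ proves (ii). ∎

In particular, if $0\le F^n\le1$, then $0\le P_sF\le 1$ for all $s>0$, and so $0\le F\le1$. Shifts also have limits, by an argument in the spirit of Le Cam's third lemma.

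**Lemma 2.** *Let $\mathbb Q^n$ be Gaussian shifts with $\sup_n\chi^2(\mathbb Q^n)<\infty$. There is a probability density $L$ on the graded space with $\mathbb E(L-1)^2\le\lim\chi^2(\mathbb Q^n)$ such that*

$$\mathbb E_{\mathbb Q^n}F^n\to\mathbb E[FL]\qquad\text{whenever } 0\le F^n\le 1 \text{ has limit } F.$$

*Under $L$, the variable $\langle\xi,x\rangle$ is nondegenerate normal for every nonzero $\xi\in\ell^2$. For mean shifts, $L$ is the density of $x+m$ for some $m\in\ell^2$ supported on coordinates of grade one.*

*Proof.* The Kullback–Leibler divergence of $N(m,\Sigma)$ from $\mathbb P$ is $\frac12\|m\|^2+\frac12\sum_j(\sigma_j-1-\log\sigma_j)$, where the $\sigma_j$ are the eigenvalues of $\Sigma$. It is at most $\log(1+\chi^2)$. Hence $\|m\|$, $\|\Sigma^{\pm1}\|_{\rm op}$ and $\|I-\Sigma^{-1}\|_F$ are bounded along the sequence.

The log density $\Lambda^n=\log(d\mathbb Q^n/d\mathbb P)$ is a quadratic polynomial with

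$$\operatorname{Var}\Lambda^n=\tfrac12\|I-\Sigma^{-1}\|_F^2+\|\Sigma^{-1}m\|^2,\qquad\mathbb E\Lambda^n=-\tfrac12m^\top\Sigma^{-1}m-\tfrac12\sum_j(\sigma_j^{-1}-1+\log\sigma_j).$$

So it is a bounded sequence. Let $\Lambda$ be its limit and put $L=e^\Lambda$. The densities $e^{\Lambda^n}$ are bounded in $L^2$, hence uniformly integrable. Applying Lemma 1(ii) to $\phi(t)=\min(e^t,M)$ and letting $M\to\infty$ gives the displayed convergence, and in particular $\mathbb EL=1$. The bound on $\mathbb E(L-1)^2$ follows from convergence in law.

Since grades are at least one, $\Lambda$ has degree at most two in $x$. In orthonormal coordinates that diagonalize its quadratic part, $\Lambda=c+\sum_j\big(\lambda_j(y_j^2-1)+b_jy_j\big)$. Under $L$ the $y_j$ are therefore independent and normal. The variable $\langle\xi,x\rangle$ is a limit in probability of their finite linear combinations, so it is normal. It is nondegenerate by absolute continuity. For mean shifts, $\Lambda$ is affine in the coordinates of grade one, which gives the last claim. ∎

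## 5 Main arguments

Section 5.1 treats exact rank agreement in a graded Gaussian space, and Section 5.2 deduces Theorem 1.

### 5.1 Exact rank agreement

Call $u$ and $v$ *comonotone* if $(u(x)-u(x'))(v(x)-v(x'))\ge0$ almost surely for independent $x$ and $x'$.

**Proposition 2.** *Let $F_1,F_2$ be $[0,1]$-valued functions with different means on a graded Gaussian space. Suppose that for every $s>0$ the functions $P_sF_1$ and $P_sF_2$ are comonotone, and that both have essential infimum $0$ and essential supremum $1$. Then $\mathbb E[xF_1]\ne0$. Put*

$$T=\langle\xi,x\rangle,\qquad\xi=-\mathbb E[xF_1]\big/\|\mathbb E[xF_1]\| .$$

*If $F\in L^2$ and $P_sF$ is comonotone with $P_sF_1$ for every $s>0$, then $F$ is a nonincreasing function of $T$.*

The proof reduces to the following lemma, proved in Appendix A. We call a function *entire* if it is a power series with infinite radius of convergence.

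**Lemma 3.** *Let $U$ be an entire function from $\ell^2$ onto $(0,1)$. Suppose that $\|\nabla U\|^2=b(U)$ on $U^{-1}(\mathcal I)$, where $\mathcal I\subseteq(0,1)$ is open and dense and $b$ is smooth on $\mathcal I$. Then $U(w)$ is a strictly increasing function of $\langle e,w\rangle$ for some unit vector $e$.*

Functions that satisfy such an equation are called transnormal [20]. In finite dimensions, related geometry arises for heat flows whose level sets do not move [17]. We give a direct proof because Hilbert space contains further families of equidistant hypersurfaces [18].

*Proof of Proposition 2.* We may keep only countably many coordinates. We use three standard facts about Gaussian measures [2].

- **(F1)** Translation by a vector in $\ell^2$ preserves null sets.
- **(F2)** A function that is almost surely unchanged by each finitely supported translation is almost surely constant.
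- **(F3)** A function that is analytic in every finite set of coordinates vanishes with probability zero or one. This follows from Fubini's theorem and (F2).

Let $\mathcal L=\sum_jk_j(\partial_j^2-x_j\partial_j)$ be the generator of $P_s$, and let $D=K^{1/2}\nabla$. Fix $s_0>0$, and define $u=P_{s_0}F_1$ and $v=P_{s_0}F_2$ at every point by (3).

**Step 1: restriction to Hilbert spaces.** For $w\in\ell^2$ put $U_x(w)=u(x+K^{1/2}w)$. The Cameron–Martin formula gives

$$U_x(w)=\mathbb E_Y\Big[\Psi_x(Y)\,e^{\langle Mw,Y\rangle-\|Mw\|^2/2}\Big],\qquad M=K^{1/2}(e^{2s_0K}-I)^{-1/2},$$

where $\Psi_x(Y)\in[0,1]$ is the integrand in (3). The operator $M$ is bounded. Expanding $\Psi_x$ in Hermite polynomials writes $U_x$ as a power series whose $l$-th coefficient has norm at most $\|M\|^l/\sqrt{l!}$. Thus $U_x$ is entire, and $Du(x)=\nabla U_x(0)$ is bounded. The same holds for $v$.

The supremum of $U_x$ is at least $u(x)$ and is unchanged by finitely supported translations of $x$. By (F2) it equals $1$ almost surely. Likewise the infimum equals $0$. Neither is attained, since $U_x(w)\in\{0,1\}$ would make $\Psi_x$, and hence $U_x$, constant. So $U_x$ maps onto $(0,1)$ for almost every $x$. By (F1), applied to a countable dense set of finitely supported $w$, the variable $u$ falls in every open subinterval of $(0,1)$ with positive probability.

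**Step 2: $v$ is locally an analytic function of $u$ and time.** Some partial derivative of $u$ is nonzero with positive probability. By (F3) it is nonzero almost surely. Call it $\partial_1u$, and write $x=(y,\bar x)$ with $y=x_1$.

Expand $F_1=\sum_{l,k}h_l(y)\,c_{lk}(\bar x)$, where the $h_l$ are the normalized Hermite polynomials and $c_{lk}$ has grade $k$. Since $\mathbb E\sum c_{lk}^2\le1$, the coefficients are bounded for almost every $\bar x$. Also $|h_l(y)|\le e^{o(l)}$ locally uniformly in $y\in\mathbb C$. Therefore

$$u_s(y,\bar x)=\sum_{l,k}e^{-s(lk_1+k)}\,h_l(y)\,c_{lk}(\bar x)$$

is a version of $P_sF_1$ that is jointly analytic in $s>0$ and $y$. It satisfies $\partial_su_s=\mathcal Lu_s$ almost surely. Define $v_s$ from $F_2$ in the same way.

The support of the law of $(u_s,v_s)$ contains no two points in reversed order. By Fubini's theorem and continuity, almost every line $\mathbb R\times\{\bar x\}$ is mapped into this support for every rational $s$. Let $X_0$ be the union of those lines on which, in addition, $u_{s_0}=u$ and $v_{s_0}=v$. It has probability one. By continuity in $s$,

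$$(u_s(x)-u_s(x'))\,(v_s(x)-v_s(x'))\ge0\qquad\text{for all } s>0 \text{ and } x,x'\in X_0. \tag{4}$$

Take $x^*\in X_0$ with $\partial_1u(x^*)\ne0$, and apply the inverse function theorem on the line through $x^*$. We obtain an open box $S\times W$ around $(s_0,u(x^*))$ and an analytic function $\psi(s,t)$ on it, such that $(u_s,v_s)$ takes every value $(t,\psi(s,t))$ somewhere on that line.

Now let $x\in X_0$ and $s\in S$ satisfy $u_s(x)=t\in W$. By (4), $\psi(s,t')\le v_s(x)\le\psi(s,t'')$ whenever $t'<t<t''$ in $W$. Hence

$$v_s(x)=\psi(s,u_s(x))\qquad\text{whenever } x\in X_0 \text{ and } (s,u_s(x))\in S\times W. \tag{5}$$

By Step 1, the intervals $W$ obtained from different points $x^*$ have a dense union in $(0,1)$.

**Step 3: the length of the gradient depends only on $u$.** Differentiating (5) at $s_0$ gives, almost surely on $\{u\in W\}$,

$$\mathcal Lv=\psi_s(s_0,u)+\psi_t(s_0,u)\,\mathcal Lu .$$

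On the same event, the chain rule for $\mathcal L$ gives

$$\mathcal Lv=\psi_t(s_0,u)\,\mathcal Lu+\psi_{tt}(s_0,u)\,\|Du\|^2 .$$

To justify the second identity, first note that the usual formula for $\mathcal L\,\Theta(u,v)$ holds for every smooth $\Theta$. Indeed, it holds after conditioning $u$ and $v$ on finitely many coordinates. It passes to the limit because these conditional expectations converge in $L^2$ together with their images under $D$ and $\mathcal L$, their gradients are uniformly bounded, and $\mathcal L$ is closed. Apply the formula to $\Theta(t,t')=\theta(t)(t'-\psi(s_0,t))$, where $\theta$ is a smooth cutoff supported in $W$. Since $\Theta(u,v)=0$, we obtain the identity wherever $\theta=1$ near $u$. Such cutoffs exhaust $W$.

Comparing the two identities yields

$$\psi_{tt}(s_0,u)\,\|Du\|^2=\psi_s(s_0,u)\qquad\text{almost surely on }\{u\in W\}. \tag{6}$$

Suppose that $\psi_{tt}(s_0,\cdot)$ vanishes identically on $W$. Then $v=\lambda u+c$ with positive probability, for constants $\lambda\ge0$ and $c$. By (F3) this holds almost surely. The essential infima and suprema force $v=u$, which contradicts $\mathbb EF_1\ne\mathbb EF_2$.

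So the zeros of $\psi_{tt}(s_0,\cdot)$ are isolated. Away from them, (6) expresses $\|Du\|^2$ as an analytic function of $u$. These functions agree on overlapping intervals because $u$ has full support. We obtain an open dense set $\mathcal I\subseteq(0,1)$ and a smooth function $b$ with $\|Du\|^2=b(u)$ almost surely on $\{u\in \mathcal I\}$. By (F1) and continuity, almost every $x$ satisfies $\|\nabla U_x\|^2=b(U_x)$ on all of $U_x^{-1}(\mathcal I)$.

**Step 4: a single direction.** Lemma 3 shows that $U_x$ is a strictly increasing function of $\langle e_x,w\rangle$. The vector $e_x=Du(x)/\|Du(x)\|$ is almost surely unchanged by finitely supported translations. By (F2) it equals a constant $e$.

Thus $u$ strictly increases along $\xi'=K^{-1/2}e$, and it is unchanged by translations in $\ell^2$ orthogonal to $\xi'$. Apply (F2) to the remaining coordinates in an orthonormal basis whose first vector is parallel to $\xi'$. It follows that $u$ is a strictly increasing function of $\langle\xi',x\rangle$.

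Consequently $\mathbb E[xu]$ is a positive multiple of $\xi'$. It also equals $e^{-s_0K}\,\mathbb E[xF_1]$. So $\mathbb E[xF_1]\ne0$, and $u$ is a strictly decreasing function of $\langle e^{-s_0K}\xi,x\rangle=P_{s_0}T$.

Since $s_0$ was arbitrary, $P_sF$ is comonotone with $-P_sT$ for every $s>0$. Letting $s\to0$ shows that $F$ is comonotone with $-T$. As $T$ has no atoms, $F$ is a nonincreasing function of $T$. ∎

### 5.2 Proof of Theorem 1

Suppose that the theorem fails for some $B$ and $\varepsilon$, and take a sequence of counterexamples with $\eta\to0$. One of (a), (b), (c) fails for most $n$. Let $F_1,F_2$ be the limits of $a_1^n,a_2^n$. Their means differ by at least $1/B$. Given any indices $i_n$, let $F$ be the limit of $a^n_{i_n}$.

**The hypotheses pass to the limit.** For $\rho,\rho'\le\rho_0<1$ and $0\le a\le1$, we have

$$\|N_\rho a-N_{\rho'}a\|_2\le|\rho-\rho'|\,\sup_kk\rho_0^{k-1}.$$

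So the integrands in (2) are equicontinuous on compact subsets of $[0,1)$. For the pairs $(1,i_n)$ their integrals tend to zero, and hence the integrands tend to zero pointwise. By Lemma 1(i), $P_sF$ and $P_sF_1$ are comonotone for every $s>0$. This includes the case $F=F_2$.

Fix $R$, and apply Lemma 2 to the shifts provided by responsiveness. We obtain an $m\in\ell^2$, supported on grade one, with

$$1-B/R\le\mathbb E\,F_1(x+m)=\mathbb E\,(P_sF_1)(x+e^sm)\le\operatorname{ess\,sup}P_sF_1 .$$

Letting $R\to\infty$ shows that the essential supremum is $1$. The infimum and $F_2$ are handled in the same way. Proposition 2 now gives $F=g(T)$ with $g$ nonincreasing, and $T$ does not depend on the indices $i_n$. Write $F_1=g_1(T)$.

**Each model is close to a threshold.** Put

$$\mu=\mathbb EF,\qquad t=\Phi^{-1}(\mu),\qquad H=\mathbf 1\{T\le t\},\qquad\nu=\mathbb E[F(1-F)].$$

With $e^{-s}=1-1/B$, Lemma 1(i) gives $\lim\nu_{i_n}=\mu-\|P_sF\|_2^2\ge\nu$.

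Since $F$ and $H$ have the same mean, $\mathbb E[(1-F)H]$ and $\mathbb E[F(1-H)]$ have a common value $\delta$. If $t$ is infinite, then $\delta=0$. Otherwise, monotonicity of $g$ gives $\nu\ge g(t)\delta+(1-g(t))\delta=\delta$. Hence

$$\delta\le\nu,\qquad\mathbb E|F-H|\le2\nu,\qquad\mathbb E(F-H)^2=2\delta-\nu\le\nu. \tag{7}$$

**Part (a).** Let $\mathbb Q^n$ be shifts for which (a) fails, and let $L$ be their limit from Lemma 2. Under $L$ the variable $T$ is normal. So there are $\alpha>0$ and $\beta$ such that $\mathbb E[\mathbf 1\{T\le t\}L]=\Phi(\alpha t+\beta)$ for all $t$. If most $\mathbb Q^n$ are mean shifts, then $\alpha=1$.

Choose indices $i_n$ that violate (a) for this $\alpha$ and $\beta$. The left side of (a) converges to

$$|\mathbb E[(F-H)L]|=|\mathbb E[(F-H)(L-1)]|\le\lim\sqrt{\nu_{i_n}\,\chi^2(\mathbb Q^n)},$$

by (7) and the Cauchy–Schwarz inequality. This contradicts a violation by $\varepsilon$.

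**Part (b).** Let $i_n,j_n$ violate (b). Denote their limits by $F,F'$ and their thresholds by $H\le H'$. For every $c\in[0,1]$,

$$a_i(1-a_j)\le a_i(1-c)+c\,(1-a_j).$$

Take $c=\phi(p^n)$, where $\phi$ is Lipschitz with values in $[0,1]$ and the limit $p$ is a finite linear combination of coordinates. Apply Lemma 1(ii), and then let $\phi(p)$ tend to $H$ in $L^2$. By (7),

$$\lim\mathbb E[a_{i_n}(1-a_{j_n})]\le\mathbb E[F(1-H)]+\mathbb E[H'(1-F')]\le\lim(\nu_{i_n}+\nu_{j_n}),$$

a contradiction.

**Part (c).** Let (c) fail at resolutions $\rho_n\to e^{-s}$, where $0<s\le\infty$. Put $\sigma^2=1-\|P_sT\|_2^2>0$. By (3),

$$P_sH=\Phi\big((t-P_sT)/\sigma\big),\qquad P_sF_1=\bar g(P_sT),$$

where $\bar g(y)=\mathbb E\,g_1(y+\sigma Z)$ for a standard normal $Z$. The function $g_1$ decreases from $1$ to $0$, so $\bar g$ is a decreasing homeomorphism from $\mathbb R$ onto $(0,1)$.

Set $\alpha=1/\sigma$ and $\beta(z)=-\alpha\,\bar g^{-1}(\mu_1(\rho_n,z))$, and choose indices $i_n$ that violate (c) for this choice. By Lemma 1(i) and (7), the left side of (c) converges to

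$$\mathbb E|P_sF-P_sH|\le\mathbb E|F-H|\le2\lim\nu_{i_n}.$$

This contradiction completes the proof. ∎

### 5.3 Discussion of Gaussian difficulty

In the limit, each model's probability of being correct is a monotone function of one score $T$. A Gaussian shift changes only the mean and variance of $T$, and these determine the intercept and slope of the line. As Example 4 shows, $T$ is linear in the graded space but need not be linear in $z$. This distinguishes Theorem 1 from characterizations of halfspaces by nearly maximal noise stability [5, 8, 14]. Our models need not be close to extremal in that sense.

The proof uses only that $a_i$ takes values in $[0,1]$. It therefore also applies to the probability that two models make the same prediction. If that agreement rate ranks subpopulations as accuracy does, it lies on the same probit line, up to its own instability term. This is a sufficient condition for the equality of slopes and intercepts observed by Baek et al. [1].

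## 6 Conclusion

For stable models with no accuracy floor or ceiling, agreement on rankings forces the probit line. This also restricts how a new model can depart from the line formed by such models. Under the shifts considered here, it must rank subpopulations differently, as in Example 1, or be unstable, as in Example 3.

The result has three limitations. The value of $\eta$ is not explicit, so the theorem does not numerically certify a particular benchmark. Assumption 1 can be estimated from a generative model with labeled outputs, but we have not measured it. Finally, part (a) does not cover general non-Gaussian shifts, or shifts whose size grows with the dimension, such as the rescaling of all coordinates studied in [12].

Two questions seem most useful to pursue. How does $\eta$ depend on $\varepsilon$? And which trends are possible without responsiveness? Example 2 gives one, and the hypersurfaces of [18] suggest that others appear only in high dimension.

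## A Proof of Lemma 3

The function $U$ is analytic and nonconstant, so it is nonconstant on every ball. Hence $U^{-1}(\mathcal I)$ is dense. Choose $p$ with $U(p)\in \mathcal I$ and $\nabla U(p)\ne0$. Put $e=\nabla U(p)/\|\nabla U(p)\|$ and $\varphi(t)=U(p+te)$.

**The gradient curve through $p$ is a line.** Near $p$, the function $r_0=\int^Ub^{-1/2}$ satisfies $\|\nabla r_0\|=1$. Differentiating gives $\nabla^2r_0\,\nabla r_0=0$, so its gradient curves are straight. Thus $\nabla U(p+te)=\varphi'(t)\,e$ for small $t$, and by analyticity for all $t$. In particular,

$$\varphi'(t)^2=b(\varphi(t))\qquad\text{whenever }\varphi(t)\in \mathcal I. \tag{8}$$

**The function $\varphi$ is strictly increasing.** Suppose that $\varphi$ has a local maximum with value $c$, at which $c-\varphi$ vanishes to the even order $k$. By (8),

$$b(y)\asymp(c-y)^{2-2/k}\qquad\text{as } y\uparrow c \text{ within } \mathcal I.$$

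Since $U$ is onto $(0,1)$, there is a line on which $U-c$ takes both signs. On that line $U-c$ has a zero of odd order $l$. Parametrize the line by $\tau$ so that this zero is at $\tau=0$ and $U<c$ for small $\tau>0$. Along a sequence $\tau\downarrow0$ we have $U\in \mathcal I$, and there

$$\|\nabla U\|\asymp\tau^{\,l-l/k}.$$

But $\nabla U$ is analytic in $\tau$, so it vanishes to an integer order. The even number $k$ would then divide the odd number $l$, which is impossible. Local minima are excluded in the same way. Since $\varphi'(0)>0$, the function $\varphi$ is strictly increasing.

**The level sets are hyperplanes.** On the open set $O=U^{-1}(\varphi(\mathbb R))$, define the continuous function $r=\varphi^{-1}\circ U$. By (8) and density, $\|\nabla U\|=\varphi'(r)$ on $O$. So $\|\nabla r\|=1$ wherever $\varphi'(r)\ne0$.

The zeros of $\varphi'$ are isolated. On a closed segment in $O$, therefore, either $U$ is constant or $\varphi'(r)$ vanishes at finitely many points. In both cases $r$ is $1$-Lipschitz on the segment. A segment starting at $p$ cannot leave $O$, because $|r|$ would tend to infinity at the first exit. Hence $O=\ell^2$, and $r$ is $1$-Lipschitz everywhere.

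We finish with the Busemann function argument familiar from [3]. Since $r(p+te)=t$, for all $w$ and $t$ we have

$$t-\|w-p-te\|\le r(w)\le t+\|w-p-te\| .$$

Let $t\to+\infty$ on the left and $t\to-\infty$ on the right. Both bounds tend to $\langle e,w-p\rangle$. Therefore $U(w)=\varphi(\langle e,w-p\rangle)$. ∎

## B Proof of Theorem 2

For each coordinate $j$, choose an orthonormal basis $1,\phi_{j1},\phi_{j2},\dots$ of $L^2(\mathbb P_j)$. Each $a_i$ is a polynomial in the variables $\phi_{jl}(z_j)$, in which every monomial contains at most one variable for each $j$. Let $\hat a_i$ be the same polynomial in independent standard normal variables $Z_{jl}$.

Passing from $a_i$ to $\mu_i(\rho,\cdot)$ multiplies the monomials of degree $k$ by $\rho^k$. So $\mu_i(\rho,\cdot)$ corresponds to $N_\rho\hat a_i$, and the two have the same first and second moments.

For a product shift, put $m_{jl}=\mathbb E_{\mathbb Q_j}\phi_{jl}$. Parseval's identity gives $\|m\|^2=\sum_j\chi^2(\mathbb Q_j\,\|\,\mathbb P_j)$, in agreement with our notation. By independence,

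$$\tilde\mu_i=\hat a_i(m)=\mathbb E\,\hat a_i(Z+m). \tag{9}$$

We use the invariance principle [15]. It states that if such a polynomial $p$ has degree at most $k$, variance at most $1$, and $\mathbb E\operatorname{Var}_{z_j}(p)\le\eta$ for all $j$, then

$$|\mathbb E\,\Theta(p)-\mathbb E\,\Theta(\hat p)|\le C(k,B)\,\|\Theta'''\|_\infty\sqrt\eta\qquad\text{for every smooth }\Theta.$$

Take counterexamples with $\eta\to0$, and let $F_1,F_2,F$ be the limits of $\hat a^n_1,\hat a^n_2,\hat a^n_{i_n}$. Apply the invariance principle to linear combinations of the subpopulation accuracies truncated at degree $k$, and then let $k\to\infty$. By the Cramér–Wold theorem and Lemma 1(i), the discrete subpopulation accuracies at resolution $e^{-s}$ converge jointly in law to $P_sF_1,P_sF_2,P_sF$. As in Section 5.2, it follows that the limits take values in $[0,1]$, that $P_sF$ is comonotone with $P_sF_1$, and that $\mathbb E[F(1-F)]\le\lim\nu_{i_n}$.

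Lemma 2 remains valid for mean shifts and the sequences $\hat a^n_{i_n}$. Indeed, these sequences are bounded in $L^2$ and the densities are bounded in $L^4$, which gives the required uniform integrability. By (9), both responsiveness and the shifted accuracies are statements about Gaussian mean shifts of $\hat a_i$, whose size is $e^{\|m\|^2}-1$. The rest of the argument in Section 5.2, through part (a), applies unchanged. ∎
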